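# A short proof of the upper and lower bounds on the learning curve for Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the three bounds on the learning curve of Gaussian process regression presented by Williams and Vivarelli, one of which is due to Opper and Vivarelli. The prior is assumed correct, the noise variance positive and the inputs independent. The two upper bounds concern stationary covariance functions and uniform inputs on $[0,1]$. The lower bound holds for any input density under which the prior variance has finite mean. All three follow from Bessel's inequality. For the upper bounds, the average over the inputs is read off by closing the interval into a circle. For the lower bound, we write down an orthogonal family of variables uncorrelated with the data; this also gives a bound at each test point.

**Keywords:** Gaussian processes, Learning curves, Generalisation error, Bessel's inequality

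## 1 Introduction

How many examples does a regression method need to reach a given accuracy? For a Gaussian process (GP) the error is known exactly once the training inputs are fixed. The learning curve is the average of this error over the inputs, and is much harder to obtain because the inputs appear inside an inverse matrix.

Williams and Vivarelli (2000), referred to below as WV, enclosed the curve between bounds valid for every sample size. Their two upper bounds retain only one or two observations next to the test point. Their lower bound, taken from Opper and Vivarelli (1999), depends on the eigenvalues of the covariance function. The two sides are derived by different methods: order statistics for the former, and a trace formula for infinite matrices together with convexity for the latter.

In this paper we prove the same bounds by a single elementary device. The unknown function value is the sum of the prediction and the residual, and these are uncorrelated. Bessel's inequality applied to the prediction gives the upper bounds; applied to the residual it gives the lower bound. The bounds and the idea of using neighbouring observations belong to the authors above. Our contribution is the proof.

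Sections 2 and 3 fix the model and the notation. Section 4 defines the learning curve and recalls Bessel's inequality. The bounds are stated and proved in Section 5, and Section 6 compares the argument with the earlier ones.

## 2 Gaussian processes

Let $y$ be a zero-mean GP on an input space $\mathcal X$, with covariance function $C_p(x,x')$. We observe $n\ge1$ targets
$$t^i=y(x^i)+\nu^i,\qquad i=1,\dots,n,$$
where the $\nu^i$ are Gaussian with mean zero and variance $\sigma_\nu^2>0$. The training inputs $x^i$ and the test input $x$ have density $p$. The process, the noise variables and the inputs are all independent. We write $\mathcal E$ for the average over $y$ and the noise with the inputs held fixed, and $\mathcal E_X$ for the average over the training inputs.

The GP prediction is $\hat y(x)=\mathbf k^{\mathrm T}(x)K^{-1}\mathbf t$, where $\mathbf k(x)=\mathcal E[y(x)\mathbf t]$ and $K=\mathcal E[\mathbf t\mathbf t^{\mathrm T}]$. We need only two of its properties, both immediate from this formula. It is a linear combination of the targets, and the residual $e(x)=y(x)-\hat y(x)$ satisfies
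$$\mathcal E[e(x)\,t^i]=0,\qquad i=1,\dots,n. \tag{1}$$
In particular the posterior variance is
$$\sigma_n^2(x)=\mathcal E[e^2(x)]=C_p(x,x)-\mathcal E[\hat y^2(x)]. \tag{2}$$

## 3 Covariance functions

Throughout, $C_p$ is measurable and $\int C_p(x,x)p(x)\,dx<\infty$. Let $\eta_k$ be its positive eigenvalues, with eigenfunctions $\varphi_k$:
$$\int C_p(x,x')\varphi_k(x')p(x')\,dx'=\eta_k\varphi_k(x),\qquad \int\varphi_k(x)\varphi_l(x)p(x)\,dx=\delta_{kl}. \tag{3}$$
We choose the version of $\varphi_k$ for which the first equation holds at every $x$. No expansion of $C_p$ or of $y$ in these functions will be needed.

A stationary covariance function on the line depends only on $|x-x'|$, and we then write it with one argument. In that case we put
$$C(0)=C_p(0)+\sigma_\nu^2,\qquad \Delta(\omega)=C^2(0)-C_p^2(\omega).$$
Since $|C_p(\omega)|\le C_p(0)<C(0)$, the function $\Delta$ is bounded away from zero.

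The examples studied by WV are the modified Bessel functions $\mathrm{MB}_1$, $\mathrm{MB}_2$, $\mathrm{MB}_3$ and the squared exponential SE. With $s=|x-x'|/\lambda$ for a lengthscale $\lambda$, they are $e^{-s}$, $(1+s)e^{-s}$, $(1+s+s^2/3)e^{-s}$ and $e^{-s^2/2}$. They appear only in Section 5.3.

## 4 Learning curve for Gaussian processes

The expected squared error in predicting a fresh noisy target at $x$ is $\sigma_\nu^2+\sigma_n^2(x)$. The learning curve is its average over all the inputs,
$$E^g(n)=\sigma_\nu^2+\int\mathcal E_X[\sigma_n^2(x)]\,p(x)\,dx. \tag{4}$$

Let $\langle\cdot\rangle$ denote either $\mathcal E$ or $\mathcal E_X\mathcal E$. Suppose that $W,Z_1,Z_2,\dots$ have finite second moments, that $\langle Z_k^2\rangle>0$, and that $\langle Z_kZ_l\rangle=0$ for $k\ne l$. *Bessel's inequality* states that
$$\langle W^2\rangle\ \ge\ \sum_k\frac{\langle WZ_k\rangle^2}{\langle Z_k^2\rangle}. \tag{5}$$
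To prove it, expand $\langle(W-\sum_kc_kZ_k)^2\rangle\ge0$ over finitely many $k$, with $c_k=\langle WZ_k\rangle/\langle Z_k^2\rangle$.

We shall use (5) in two ways. If $Z$ is a linear combination of the targets, then $\mathcal E[\hat y(x)Z]=\mathcal E[y(x)Z]$ by (1). If $Z$ is uncorrelated with the targets, then $\mathcal E[e(x)Z]=\mathcal E[y(x)Z]$. In both cases $K^{-1}$ disappears from the right hand side of (5).

## 5 Bounds on the learning curve

Several authors have returned to the bounds of WV. Sollich and Halees (2002) state an extension of the one-point bound to non-uniform densities on the line. They also give the usual route from Mercer's theorem and the Woodbury identity to the trace formula behind the lower bound. Lederer et al. (2019) review the derivation of both upper bounds from the spacings of the inputs, and obtain further bounds by retaining more observations. Le Gratiet and Garnier (2012) note that the Woodbury identity cannot be applied directly when there are infinitely many eigenvalues, and use truncation in their asymptotic analysis.

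The upper bounds are derived under the assumptions of WV:

(i) $\mathcal X=[0,1]$;

(ii) $p(x)=1$;

(iii) $C_p$ is stationary.

Let $\mathcal E_\omega$ denote the average with respect to the density $n(1-\omega)^{n-1}$ on $[0,1]$, and put
$$I(\omega)=\int_0^\omega C_p^2(\xi)\,d\xi,\qquad I_1(\omega)=C(0)I(\omega),\qquad I_2(\omega)=C_p(\omega)\int_0^\omega C_p(\xi)C_p(\omega-\xi)\,d\xi .$$
The three bounds are Equations 14, 17 and 24 of WV:
$$E_1^u(n)=C(0)-\frac1{C(0)}\int_0^1\Big[2C_p^2(\omega)+(n-1)C_p^2\big(\tfrac\omega2\big)\Big](1-\omega)^n\,d\omega, \tag{6}$$
$$E_2^u(n)=C(0)-\frac2{C(0)}\mathcal E_\omega[I(\omega)]-2(n-1)\,\mathcal E_\omega\!\left[\frac{I_1(\omega)-I_2(\omega)}{\Delta(\omega)}\right], \tag{7}$$
$$E^l(n)=\sigma_\nu^2\left(1+\sum_k\frac{\eta_k}{\sigma_\nu^2+n\eta_k}\right). \tag{8}$$

**Theorem.** *In the setting of Sections 2 and 3, for every $n\ge1$ and $\sigma_\nu^2>0$:*

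*(a) under assumptions (i)–(iii), $E^g(n)\le E_2^u(n)\le E_1^u(n)$;*

*(b) with or without these assumptions, $E^g(n)\ge E^l(n)$.*

Part (a) is proved in Sections 5.1 and 5.2, and part (b) in Section 5.4.

### 5.1 The one-point upper bound $E_1^u(n)$

Let $t'$ be a target observed at distance $a$ from $x$. Taking $W=\hat y(x)$ and $Z_1=t'$ in (5) gives
$$\mathcal E[\hat y^2(x)]\ \ge\ G_1(a)=\frac{C_p^2(a)}{C(0)}. \tag{9}$$

To average over the inputs, join the ends of $[0,1]$ to form a circle, a classical device for random splittings (see Feller, 1971, Chapter I). Mark the $n$ training inputs *and the joint*. Relative to the test point, the marks lie at
$$x^1-x,\ \dots,\ x^n-x,\ -x\pmod 1 .$$
These are $n+1$ independent uniform points: given $x$, the first $n$ are independent and uniform whatever its value, and $-x$ is itself uniform.

Let $u$ and $v$ be the arc lengths from $x$ to the first mark on its left and on its right. The event $\{u>a,\ v>b\}$ says that all the marks avoid an arc of length $a+b$, so
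$$P(u>a,\ v>b)=(1-a-b)^{n+1},\qquad a,b\ge0,\ \ a+b\le1. \tag{10}$$

Given the unlabelled positions of the marks, each is equally likely to be the joint. Hence, independently of $(u,v)$, the joint is the left neighbour of $x$ with probability $1/(n+1)$, the right neighbour with the same probability, and neither with probability $(n-1)/(n+1)$. A neighbour other than the joint is a training input. The arc leading to it does not cross the joint, so its length is the true distance in $[0,1]$.

Apply (9) to the neighbouring training input if there is only one, and to the nearer if there are two. Since $u$ and $v$ have the same law, (2) and (4) give
$$E^g(n)\ \le\ C(0)-\frac2{n+1}\,\mathcal E_{u,v}[G_1(u)]-\frac{n-1}{n+1}\,\mathcal E_{u,v}[G_1(\min(u,v))], \tag{11}$$
where $\mathcal E_{u,v}$ is the average under (10). By (10), both $u$ and $2\min(u,v)$ exceed $\omega$ with probability $(1-\omega)^{n+1}$, so both have density $(n+1)(1-\omega)^n$. The right hand side of (11) is therefore $E_1^u(n)$.

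### 5.2 The two-point upper bound $E_2^u(n)$

Let $t'$ and $t''$ be targets observed on opposite sides of $x$, at distances $a$ and $b$. The variables
$$Z_1=t',\qquad Z_2=C(0)\,t''-C_p(a+b)\,t'$$
are uncorrelated, and $\mathcal E[Z_2^2]=C(0)\Delta(a+b)$. Thus (5) gives $\mathcal E[\hat y^2(x)]\ge G_2(a,b)$, where
$$\begin{aligned}
G_2(a,b)&=G_1(a)+\frac{\big[C(0)C_p(b)-C_p(a+b)C_p(a)\big]^2}{C(0)\Delta(a+b)}\\[2pt]
&=\frac{C(0)\big[C_p^2(a)+C_p^2(b)\big]-2C_p(a+b)C_p(a)C_p(b)}{\Delta(a+b)} .
\end{aligned}\tag{12}$$
Using this whenever both neighbours are training inputs, we obtain
$$E^g(n)\ \le\ C(0)-\frac2{n+1}\,\mathcal E_{u,v}[G_1(u)]-\frac{n-1}{n+1}\,\mathcal E_{u,v}[G_2(u,v)]. \tag{13}$$
The first line of (12) shows that $G_2(a,b)\ge G_1(a)$, and the second that $G_2$ is symmetric. Hence $G_2(u,v)\ge G_1(\min(u,v))$, and the right hand side of (13) is at most $E_1^u(n)$.

It remains to write (13) in the notation of (7). Since $(1-\xi)^n$ is the probability that $\omega>\xi$ under $\mathcal E_\omega$,
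$$\frac2{n+1}\,\mathcal E_{u,v}[G_1(u)]=\frac2{C(0)}\int_0^1C_p^2(\xi)(1-\xi)^n\,d\xi=\frac2{C(0)}\mathcal E_\omega[I(\omega)].$$
By (10), the pair $(u,v)$ has density $(n+1)n(1-u-v)^{n-1}$. Putting $\omega=u+v$,
$$\frac{1}{n+1}\,\mathcal E_{u,v}[G_2(u,v)]=\mathcal E_\omega\!\left[\int_0^\omega G_2(\xi,\omega-\xi)\,d\xi\right]=2\,\mathcal E_\omega\!\left[\frac{I_1(\omega)-I_2(\omega)}{\Delta(\omega)}\right].$$
So the right hand side of (13) is $E_2^u(n)$, which proves part (a). ∎

### 5.3 Asymptotics of the upper bounds

This subsection is not needed for the theorem. It shows that the behaviour of the bounds for large $n$, with $\lambda$ and $\sigma_\nu^2$ fixed, can also be read from (11) and (13). Put $r=C_p(0)/C(0)$ and note that
$$\mathcal E_{u,v}[u^m]=\frac{m!}{(n+2)\cdots(n+m+1)} .$$

Suppose that $C_p^2(a)=C_p^2(0)\,[1-\beta(a/\lambda)^m+O(a^{m+1})]$ on $[0,1]$ for a positive integer $m$. As $\min(u,v)$ has the law of $u/2$, the right hand side of (11) is
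$$E_1^u(n)=C(0)\left[1-r^2+\frac{\beta\,m!\,r^2}{(2n\lambda)^m}\right]+O(n^{-m-1}).$$
For $\mathrm{MB}_1$ we have $(m,\beta)=(1,2)$, which gives Equation 18 of WV. For $\mathrm{MB}_2$, $\mathrm{MB}_3$ and SE we have $m=2$ and $\beta=1,\frac13,1$ respectively. The plateau and the rate then agree with their Equation 19, but the coefficient of $r^2/(n\lambda)^2$ is $\frac12,\frac16,\frac12$ rather than the value 1 given there.

For these four covariance functions, $G_1$ and $G_2$ are smooth up to the boundary of $\{a,b\ge0,\ a+b\le1\}$. Expanding them to first order at the origin in (13) gives
$$E_2^u(n)=C(0)\left(1-\frac{2r^2}{1+r}\right)+\frac{c}{n+1}+O(n^{-2}),$$
with $c$ independent of $n$. This is their Equation 21.

### 5.4 The lower bound $E^l(n)$

We now drop assumptions (i)–(iii). Let $\theta_k=\int y(x)\varphi_k(x)p(x)\,dx$.[^1] By (3),
$$\mathcal E[\theta_k\,y(x)]=\eta_k\varphi_k(x),\qquad \mathcal E[\theta_k\theta_l]=\eta_k\delta_{kl}.$$
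Define
$$Z_k=\sigma_\nu^2\,\theta_k-\eta_k\sum_{i=1}^n\varphi_k(x^i)\,\nu^i. \tag{14}$$
The second term is chosen to cancel the covariance of the first with every target:
$$\mathcal E[Z_k\,t^i]=\sigma_\nu^2\eta_k\varphi_k(x^i)-\eta_k\varphi_k(x^i)\sigma_\nu^2=0 .$$
Hence $Z_k$ is uncorrelated with $\hat y(x)$, and whatever the training inputs,
$$\mathcal E[e(x)Z_k]=\mathcal E[y(x)Z_k]=\sigma_\nu^2\eta_k\varphi_k(x).$$
Once the training inputs are averaged as well, the $Z_k$ are orthogonal:
$$\mathcal E_X\mathcal E[Z_kZ_l]=\sigma_\nu^4\eta_k\delta_{kl}+\sigma_\nu^2\eta_k\eta_l\sum_{i=1}^n\mathcal E_X[\varphi_k(x^i)\varphi_l(x^i)]=\sigma_\nu^2\eta_k(\sigma_\nu^2+n\eta_k)\,\delta_{kl}.$$
Bessel's inequality with $W=e(x)$ and $\langle\cdot\rangle=\mathcal E_X\mathcal E$ now gives, at every $x$,
$$\mathcal E_X[\sigma_n^2(x)]\ \ge\ \sigma_\nu^2\sum_k\frac{\eta_k\,\varphi_k^2(x)}{\sigma_\nu^2+n\eta_k}. \tag{15}$$
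Integrating this non-negative series against $p(x)$ and substituting in (4) proves part (b). ∎

The choice (14) comes from the Bayesian Cramér–Rao inequality of Van Trees (1968; see also Gill and Levit, 1995). Up to a constant factor, $Z_k$ is the score of $\theta_k$ in the joint model for the function and the data. That inequality is not invoked above, since the three moments it would require are computed directly. Wågberg et al. (2017) used it to derive the GP posterior variance for fixed inputs.

[^1]: The integral is taken in the usual weak sense. For $W$ in the closed linear span of the variables $y(x)$, the functional $W\mapsto\int\mathcal E[Wy(x)]\varphi_k(x)p(x)\,dx$ is bounded, by the Cauchy–Schwarz inequality and $\int C_p(x,x)p(x)\,dx<\infty$. The variable $\theta_k$ is the element of the span that represents it. It is therefore independent of the noise and does not depend on the inputs.

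## 6 Discussion

We have obtained all three bounds from the orthogonality relation (1), Bessel's inequality and the probability (10).

The earlier derivation of the upper bounds starts from the monotonicity of the posterior variance in the data. It then partitions the interval in two different ways, integrates over each cell and averages using the law of the spacings. An integration by parts is needed for one bound and a matrix inversion for the other. Here the two bounds are the first one and two terms of the same Bessel sum, and they share one average over the inputs. Treating the joint as an extra mark disposes of the end intervals, and explains the weights $2$ and $n-1$ in (6) and (7).

The earlier derivation of the lower bound passes through Mercer's expansion, the Woodbury identity in infinite dimensions, a convexity lemma and Jensen's inequality. Section 5.4 replaces these steps by three covariances of the variables (14). We are not aware of an earlier proof of the bound along these lines.

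The proof gives slightly more than was stated. Only first and second moments were used, so the theorem holds for the best linear predictor of a non-Gaussian process with the same covariance. Inequality (15) is pointwise, so it can be integrated against a test density different from the training density. Its right hand side cannot be improved in general: for bounded continuous covariance functions on $\mathbb R^d$, Le Gratiet and Garnier (2012) show that it is the limit in probability of $\sigma_n^2(x)$ as $n\to\infty$ with $\sigma_\nu^2/n$ fixed.

The upper bounds retain their known limitations. They level off above the noise variance, and their closed forms depend on uniform inputs in one dimension. We have not revisited the simulations of WV, nor the companion result of Opper and Vivarelli on the training error.

## References

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, New York, second edition.

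Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Lederer, A., Umlauft, J., and Hirche, S. (2019). Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404.

Le Gratiet, L. and Garnier, J. (2012). Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*, pages 302–308. MIT Press.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 14:1393–1428.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.

Wågberg, J., Zachariah, D., Schön, T. B., and Stoica, P. (2017). Prediction performance after learning in Gaussian process regression. In *Proceedings of AISTATS 2017*. arXiv:1606.03865.

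Williams, C. K. I. and Vivarelli, F. (2000). Upper and lower bounds on the learning curve for Gaussian processes. *Machine Learning*, 40:77–102. Equation numbers refer to the manuscript of April 1999.
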